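\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hR}{\widehat{R}}

\title{Resampling Sensitivity of Gaussian PCA\\ for Every Covariance and Every Fixed Set of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling a small part of a data matrix can turn its leading principal component into an orthogonal direction. For white data and uniformly random entries, this is known to happen at about $n^{5/3}$ entries. We determine how the transition depends on the population and on the positions of the entries. Let $X=Z\Sigma^{1/2}$, where $Z$ is an $n\times p$ standard Gaussian matrix, $p=O(n)$, and $\Sigma$ is any positive definite matrix. To each deterministic set $S$ of entries of $Z$ we attach an explicit weighted size $\tau$. We prove that the expected overlap of the principal components before and after resampling $S$ lies between $1-C\tau^{1/26}$ and $C\tau^{-1/2}$. The constant depends only on an upper bound for $p/n$, so the same criterion covers regular edges, irregular edges and any number of spikes of any strength. For independent non-Gaussian entries with sub-exponential tails, and a well-conditioned $\Sigma$ with a regular upper edge, we prove that the transition occurs at $|S|\asymp n^{5/3}$ for every deterministic $S$. We prove the same for real Wigner matrices with sub-exponential tails, which answers a question of Zhu and Kunisky.
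\end{abstract}

\tableofcontents

\section{Introduction}

A basic test of a statistical method is whether its output survives when part of the input is drawn again. Principal component analysis (PCA) can fail this test in high dimensions. Wang \cite{Wan22} considered an $n\times p$ matrix of independent standardized entries, with $p$ proportional to $n$, and resampled $k$ of them chosen uniformly at random. The leading principal component is essentially unchanged for $k\le n^{5/3-\epsilon}$, and becomes asymptotically orthogonal to the original one for $k\gg n^{5/3}$. This transition was first found for Wigner matrices by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ20}, building on Chatterjee's theory of superconcentration and chaos \cite{Cha14}. It was extended to sparse matrices in \cite{BL22}.

Two restrictions separate these results from the way PCA is used. The first is that the population is white, so that there is no direction to find. General populations are proposed as a problem in \cite[Section 4.1]{Wan22}, where an eigenvalue gap estimate is named as the missing ingredient. The top eigenvalue is well understood at a regular spectral edge \cite{ElK07,LS16,KY17} and in models with finitely many spikes \cite{BBP05}. An arbitrary covariance matrix need not belong to either class.

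The second restriction is that the positions of the resampled entries are uniformly random. Lost or corrupted data often fill whole observations, whole variables or blocks, and the variance formula behind \cite{BLZ20,Wan22} relies on averaging over the positions. Zhu and Kunisky \cite{ZK26} treated random unions of small blocks in a Wigner matrix. They asked whether \emph{every} deterministic set of $k\gg n^{5/3}$ entries decorrelates the top eigenvector \cite[Question 1.1]{ZK26}. A related transition under the deletion of whole rows and columns was proved in \cite{BCEHK25}.

In this paper we remove both restrictions at once for Gaussian data with $p=O(n)$. A single explicit number, a weighted count of the resampled entries, locates the transition for every covariance matrix and every deterministic set. For non-Gaussian data with sub-exponential tails we obtain the transition for every deterministic set when the population is well conditioned and has a regular edge. We also answer the question of Zhu and Kunisky.

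\subsection{Model and main results}

Let $n\ge2$, and let $Z$ be an $n\times p$ matrix with independent real entries of mean $0$ and variance $1$. The data matrix is $X=Z\Sigma^{1/2}$, where $\Sigma$ is positive definite. Throughout, $L\ge1$ is fixed and
\begin{equation}\label{eq:dim}
p\le Ln.
\end{equation}
Let $\lambda=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K=XX^\top$. Let $v\in\R^p$ and $u\in\R^n$ be unit top eigenvectors of $X^\top X$ and $K$.

Given a deterministic set $S\subset[n]\times[p]$, let $Z'$ be obtained from $Z$ by replacing the entries in $S$ with independent copies. A prime on a function of $Z$ denotes the same function of $Z'$. In particular, $v'$ is the principal component after resampling.

There is a unique $z_*\in(0,\|\Sigma\|^{-1})$ for which
\[
B:=z_*\Sigma(I-z_*\Sigma)^{-1}\qquad\text{satisfies}\qquad \tr B^2=n.
\]
We define
\begin{equation}\label{eq:tau}
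s:=(n+\tr B^3)^{1/3},\qquad
\tau:=\frac1{ns^2}\sum_{(i,\alpha)\in S}(B^2)_{\alpha\alpha}.
\end{equation}
The numbers $z_*$ and $s$ come from El Karoui's Tracy--Widom theorem \cite{ElK07}, which assumes that $\|B\|$ stays bounded. Our first two theorems make no such assumption.

\begin{theorem}[Sensitivity under excessive resampling]\label{thm:sens}
Let $Z$ be Gaussian and assume \eqref{eq:dim}. There is a constant $C$, depending only on $L$, such that for every positive definite $\Sigma$ and every nonempty deterministic set $S$,
\[
\E|\ip{v}{v'}|\le C\tau^{-1/2}\qquad\text{and}\qquad \E|\ip{u}{u'}|\le C\tau^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Stability under moderate resampling]\label{thm:stab}
Under the same assumptions,
\[
\E|\ip{v}{v'}|\ge 1-C\tau^{1/26}\qquad\text{and}\qquad \E|\ip{u}{u'}|\ge 1-C\tau^{1/26}.
\]
\end{theorem}

The transition therefore takes place at $\tau\asymp1$, with no logarithmic or $n^\epsilon$ loss on either side. We have not optimized the exponent $1/26$. For $\Sigma=I$ one finds $\tau\asymp|S|/(np^{2/3})$. For any $\Sigma$, resampling $m$ whole observations gives $\tau=m/s^2$.

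We prove both theorems for a more general resampling scheme. Let $P_1,\dots,P_n$ be deterministic orthogonal projections of $\R^p$, not all zero. Replace the $i$th row $z_i$ of $Z$ by $(I-P_i)z_i+P_i\tilde z_i$, where $\tilde z_i$ is an independent copy, and put
\begin{equation}\label{eq:tauP}
\tau:=\frac1{ns^2}\sum_{i=1}^n\tr(P_iB^2).
\end{equation}
Coordinate projections give back \eqref{eq:tau}.

For non-Gaussian entries we assume that, for a fixed $\theta>0$, every entry $x$ satisfies
\begin{equation}\label{eq:tail}
\P(|x|>t)\le\theta^{-1}\exp(-t^\theta)\qquad(t\ge1).
\end{equation}
The entries need not be identically distributed. If a top eigenvalue is multiple, the eigenvector is chosen by any measurable rule.

\begin{theorem}[Non-Gaussian data]\label{thm:univ}
Assume \eqref{eq:dim} and \eqref{eq:tail}, and suppose that $\|\Sigma\|\|\Sigma^{-1}\|\le L$ and $\|B\|\le L$. For every sequence of deterministic sets $S$, as $n\to\infty$,
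\begin{equation}\label{eq:transition}
\E|\ip{v}{v'}|\longrightarrow
\begin{cases}
0&\text{if }|S|/n^{5/3}\to\infty,\\
1&\text{if }|S|/n^{5/3}\to0.
\end{cases}
\end{equation}
The same holds for $u$ and $u'$.
\end{theorem}

\begin{theorem}[Wigner matrices]\label{thm:wigner}
Let $W$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and satisfy \eqref{eq:tail}. Suppose that the off-diagonal entries have variance $1$ and that the diagonal entries have a common fixed positive variance. Let $W'$ be the symmetric matrix obtained by resampling a deterministic set $S$ of these entries. Then the top eigenvectors $v,v'$ of $W,W'$ satisfy \eqref{eq:transition}.
\end{theorem}

Theorem \ref{thm:wigner} gives an affirmative answer to \cite[Question 1.1]{ZK26}. By conditioning, all four theorems apply to random sets that are independent of the entries. For uniformly random sets, the stability results of \cite{BLZ20,Wan22} have a smaller range of $k$ than ours, but they give an $\ell^\infty$ estimate that is uniform along the resampling path. We do not pursue that form.

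\subsection{High-level proof scheme}

We work with the resolvent at a single point $\zeta$, whose distance from the spectral edge is the natural scale $s$. Three ingredients are needed.

The first is a local law at $\zeta$ whose constants do not depend on $\Sigma$. We obtain it without a stability analysis of the Marchenko--Pastur equation. Instead, we tilt the law of the Gram matrix by a Gaussian integral over the unit ball. As far as the spectrum is concerned, this tilt changes only one observation. Under the tilt, a weighted chi-square variable built from the resolvent has an explicit averaged law, and the local law can be read from it. Tilting by spherical integrals was used for large deviations by Guionnet and Husson \cite{GH20}. Our use of it on the fluctuation scale is inspired by Rains' identity for last passage percolation \cite{Rai00} and its application in \cite{EJS20}.

The second ingredient is a pair of approximate linear equations for the correlation of the two resolvents. They come from Gaussian integration by parts, as in \cite{KKP96}. Products of two resolvents were used to prove eigenvector decorrelation in other models in \cite{CEHK24,BCEHK25}. Here the unknowns are positive, because they are second moments of conditional expectations. Positivity gives a contraction for every set $S$, so we never have to solve the equations.

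The third ingredient is a lower bound for the gap $\lambda_1-\lambda_2$. The top eigenvalue is a convex function of $Z$, and a small gap makes its Hessian large. We bound the Hessian by integrating it against a positive matrix field supported mainly near the edge.

Theorems \ref{thm:univ} and \ref{thm:wigner} then follow from a Green function comparison for one scalar quantity.

\section{Sensitivity under Excessive Resampling}

Multiplying $\Sigma$ by a positive number changes none of $u,v,B,s,\tau$. From now on we normalize $\Sigma$ so that $z_*=1$, and we put
\[
\mu:=n+\tr B,\qquad \zeta:=\mu+\ii s,\qquad R:=(\zeta-K)^{-1},\qquad \hR:=(\zeta-X^\top X)^{-1}.
\]
For complex vectors or matrices, $\ip{A}{A'}=\sum A_{ab}\overline{A'_{ab}}$. In this section and the next, $Z$ is Gaussian and $\tau$ is given by \eqref{eq:tauP}.

The following heuristic explains the form of $\tau$. The derivative of $\lambda$ in $Z_{i\alpha}$ is $2u(i)(\Sigma Z^\top u)(\alpha)$, and its square should be of order $(B^2)_{\alpha\alpha}/n$. Resampling $S$ should therefore move $\lambda$ by about $s\sqrt\tau$, as long as the eigenvector persists. But $\lambda$ cannot move by much more than $s$, as the next statement shows.

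\begin{proposition}\label{prop:edge}
For every $q\ge1$ we have $\E|\lambda-\mu|^q\le C_qs^q$, where $C_q$ depends only on $q$ and $L$.
\end{proposition}

\subsection{Connection with the resolvent}

\begin{lemma}\label{lem:transfer}
Let $M,M'$ be random real symmetric matrices that are independent and identically distributed conditionally on a $\sigma$-field $\cF$. Let $\lambda,\lambda'$ be their top eigenvalues and $x,x'$ unit top eigenvectors. For any $\zeta$ with $s=\im\zeta>0$, let $R,R'$ be their resolvents at $\zeta$. Put $\Theta=\max(|\zeta-\lambda|,|\zeta-\lambda'|)/s$, and let $\gamma s$ be the smaller of the two top eigenvalue gaps. Then
\begin{align}
\E\big[\Theta^{-4}\ip{x}{x'}^2\big]&\le s^2\,\E\ip{R}{R'},\label{eq:transfer1}\\
1-\ip{x}{x'}^2&\le(\Theta+\Theta^2/\gamma)^2\,s^2\|R-R'\|_F^2\qquad\text{on }\{\gamma>0\}.\label{eq:transfer2}
\end{align}
\end{lemma}

\begin{proof}
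Conditional independence gives
\[
\E\ip{R}{R'}=\E\|\E[R\mid\cF]\|_F^2\ge\E\|\E[\im R\mid\cF]\|_F^2=\E\tr(\im R\,\im R').
\]
Since $-\im R\succeq s|\zeta-\lambda|^{-2}xx^\top$, this proves \eqref{eq:transfer1}.

For \eqref{eq:transfer2} we may assume $\lambda\ge\lambda'$. Expand $(R-R')x$ in an eigenbasis $(x_l')$ of $M'$. For $l\ge2$ we have $\Delta:=\lambda-\lambda_l'\ge\gamma s$, and $\ip{x}{x_l'}$ is multiplied by a number of modulus
\[
\Big|\frac1{\zeta-\lambda}-\frac1{\zeta-\lambda_l'}\Big|\ge\frac{\Delta}{s\Theta(s\Theta+\Delta)}\ge\frac{\gamma}{s\Theta(\Theta+\gamma)}.
\]
Summing the squares over $l\ge2$ gives the claim.
\end{proof}

\subsection{Decorrelation of the resolvent}

\begin{proposition}\label{prop:decor}
Both $s^2\E\ip{R}{R'}$ and $s^2\E\ip{\hR}{\hR'}$ are at most $C/\tau$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:sens}]
Let $\cF$ be generated by the vectors $(I-P_i)z_i$. By Cauchy--Schwarz, \eqref{eq:transfer1} and Propositions \ref{prop:edge} and \ref{prop:decor},
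\[
\E|\ip{u}{u'}|\le(\E\Theta^4)^{1/2}\big(s^2\E\ip{R}{R'}\big)^{1/2}\le C\tau^{-1/2}.
\]
For $v$, replace $R$ by $\hR$.
\end{proof}

\section{Stability under Moderate Resampling}

As in \cite{BLZ20,Wan22}, we deduce stability of the eigenvector from stability of the resolvent and a gap estimate.

\begin{proposition}[Stability of the resolvent]\label{prop:stab}
Both $s^2\E\|R-R'\|_F^2$ and $s^2\E\|\hR-\hR'\|_F^2$ are at most $C(\tau+\sqrt\tau)$.
\end{proposition}

\begin{proposition}[Eigenvalue gap]\label{prop:gap}
For $0<\delta\le1$ we have $\P(\lambda_1-\lambda_2\le\delta s)\le C\delta^{1/4}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We may assume $\tau\le1$. By Propositions \ref{prop:edge} and \ref{prop:gap}, outside an event of probability $C\delta^{1/4}$ we have $\gamma\ge\delta$ and $\Theta\le\delta^{-1/4}$. Then \eqref{eq:transfer2} and Proposition \ref{prop:stab} give
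\[
1-\E|\ip{u}{u'}|\le\E\big[1-\ip{u}{u'}^2\big]\le C\delta^{1/4}+C\delta^{-3}\sqrt\tau.
\]
Take $\delta=\tau^{2/13}$. The statement for $v$ is trivial if $p=1$. Otherwise $X^\top X$ and $K$ have the same two largest eigenvalues, and we repeat the argument with $\hR$.
\end{proof}

\section{Discussions and Applications}

In Sections \ref{sec:ex} and \ref{sec:missing} the data are Gaussian and \eqref{eq:dim} holds. We write $b_1\ge\dots\ge b_p$ for the eigenvalues of $B$.

\subsection{Thresholds for particular populations}\label{sec:ex}

\paragraph{Observations and random entries.}
The critical number of observations is $s^2$, which lies between $n^{2/3}$ and $2n$. Since $b_1^3\le s^3\le n(1+b_1)$, resampling some $o(n)$ observations makes the overlap vanish if and only if $b_1=o(\sqrt n)$. For $k$ uniformly random entries, $\tau$ has mean $k/(ps^2)$. Its variance is at most its mean divided by $n$, because no entry contributes more than $1/n$. The critical number of random entries is thus $ps^2$.

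\paragraph{A spike near the phase transition.}
Take $p=n$ and, before normalization, $\Sigma=I+(1+\delta)ee^\top$ with $|e|=1$ and $n^{-1/3}\le\delta\le1$. The transition of \cite{BBP05} is at $\delta=0$. The definitions give
\[
b_2^{-1}=1+\delta+(2+\delta)/b_1,\qquad b_1^2=n-(n-1)b_2^2,
\]
and hence $s^2\asymp b_1^2\asymp n\delta$. The threshold is $n^2\delta$ random entries. It interpolates between $n^{5/3}$ and a constant fraction of the data.

\paragraph{Unequal entries.}
Take $p=n$ and a diagonal $\Sigma$ with $r$ entries equal to $1$ and the others at most $1/n$, where $1\ll r\le n/2$. Then $s^2\asymp nr^{-1/3}$. Any $k\gg nr^{2/3}$ entries in these $r$ columns destroy the principal component. Resampling all the other columns has no asymptotic effect.

\subsection{Missing data}\label{sec:missing}

Suppose that a fixed set $S$ of entries of $X$ itself is missing. Drawing them from their conditional law given the observed entries is our general scheme, with $P_i$ the projection onto the span of $\{\Sigma^{-1/2}e_\alpha:(i,\alpha)\in S\}$. If $\tau\to0$, this imputation recovers the principal component of the complete sample. If $\tau\to\infty$, no method can recover it, even with knowledge of $\Sigma$. Indeed, every unit vector $\hat v$ computed from the observed entries satisfies
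\[
\E\ip{\hat v}{v}^2\le\E\|\E[vv^\top\mid\cF]\|_F\le\big(\E\ip{v}{v'}^2\big)^{1/2}\le C\tau^{-1/4}.
\]

\subsection{Further questions}

Our local law for arbitrary $\Sigma$ uses rotation invariance. We do not know whether Theorems \ref{thm:sens} and \ref{thm:stab} hold for non-Gaussian data at an irregular edge. Our proofs also require $S$ to be independent of the entries, so they give no bound for an algorithm that decides adaptively which entries to leave unread.

\appendix

\section{Notations and Organization}

Constants $c,C>0$ may change from line to line. Until Appendix \ref{app:univ} they depend only on $L$, and $Z$ is Gaussian. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. For a random variable $\xi$ and a number $a$, we write
\[
\xi=O_*(a)\quad\text{if}\quad(\E|\xi|^q)^{1/q}\le C_qa\ \text{ for every }q\ge1,
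\]
uniformly in all indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. For example, $\|Z\|=O_*(\sqrt n)$.

Since the $P_i$ are arbitrary projections, we may rotate $\R^p$ and assume $\Sigma=\diag(\sigma_\alpha)$ and $B=\diag(b_\alpha)$, in decreasing order. Put $d_\alpha=1+b_\alpha$. From $\Sigma^{-1}=I+B^{-1}$, $\sum b_\alpha^2=n$ and \eqref{eq:dim} we get
\begin{gather}
\sigma_\alpha\le\min(1,b_\alpha),\qquad\sigma_1\ge c,\qquad n\le\mu=\sum_\alpha b_\alpha^2/\sigma_\alpha\le Cn,\qquad n\le s^3,\qquad s^2\le2n,\label{eq:basic1}\\
b_1\le s,\qquad d_1\le2s,\qquad\sum_\alpha d_\alpha^2\le Cn,\qquad\sum_\alpha d_\alpha^3\le Cs^3.\label{eq:basic2}
\end{gather}
We use the following consequence of Pr\'ekopa's theorem \cite{Pre73}: if $f$ is convex and $\xi$ is a Gaussian vector, then $y\mapsto\P(f(\xi)\le y)$ is log-concave.

Appendix \ref{app:prelim} proves the local law and Proposition \ref{prop:edge}. Appendix \ref{app:sens} proves Proposition \ref{prop:decor}, and Appendix \ref{app:stab} proves Propositions \ref{prop:stab} and \ref{prop:gap}. Appendix \ref{app:univ} proves Theorems \ref{thm:univ} and \ref{thm:wigner}.

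\section{Preliminaries}\label{app:prelim}

\subsection{Weighted chi-square variables}

\begin{lemma}\label{lem:chi}
Let $Y=\sum w_i\xi_i^2$ be a finite sum, with $w_i>0$ and independent standard Gaussian $\xi_i$. Put $m=\sum w_i$ and $\omega=(\sum w_i^2)^{1/2}$. There are absolute constants $c_0>0$ and $0<c_1<1/10$ such that the following hold.
\begin{enumerate}
\item[(a)] Each of $\P(Y\le m-2c_0\omega)$ and $\P(Y\ge m+2c_0\omega)$ is at least $c_0$.
\item[(b)] On $[m-c_0\omega,m+c_0\omega]$ the density of $Y$ lies between $c/\omega$ and $C/\omega$.
\item[(c)] For every $A>0$ we have $\P(Y\ge m+A\omega)\ge c(A)>0$.
\item[(d)] If $\eta>0$, $z+2\eta\le1$ and $\P(|Y-z|>\eta\mid Y\le1)\le c_1$, then $|m-z|\le\eta$ and $\omega\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $(Y-m)/\omega$ is centered, has variance $2$ and has fourth moment at most $60$. Its positive and negative parts therefore have means bounded below. Apply the Paley--Zygmund inequality to each.

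(b) The distribution function $F$ is log-concave. For $y$ in the stated interval, (a) gives $c_0\le F(m-2c_0\omega)\le F(y)\le1-c_0$. Chebyshev's inequality gives $F(m+C\omega)\ge1-c_0/2$. Compare the derivative of $\log F$ at $y$ with the slopes of the chords to $m-2c_0\omega$ and to $m+C\omega$.

(c) Change the variance of $\xi_i$ to $1+Aw_i/\omega$. The new law has relative entropy at most $A^2/4$ with respect to the old one. Under it $Y$ has mean $m+A\omega$, so the event has probability at least $c_0$ by (a). The entropy inequality shows that its original probability is at least $\exp(-(A^2/4+\log2)/c_0)$.

(d) If $m<z-\eta$, then (a) contradicts the hypothesis, provided $c_1<c_0$. Put
\[
I_0=[z-\eta,z+\eta],\qquad I_1=(z+\eta,z+2\eta].
\]
The hypothesis gives $\P(Y\in I_1)/\P(Y\in I_0)\le2c_1$. Suppose $m>z+\eta$. Tilting the law of $Y$ by $e^{-ay/2}$ with $a>0$ replaces $w_i$ by $w_i/(1+aw_i)$ and decreases this ratio. Choose $a$ so that the new mean is $z+\eta$, and call the new scale $\tilde\omega$. If $2\eta\le c_0\tilde\omega$, both intervals lie in the range of (b). Otherwise (b) shows that $I_1$ has probability at least $c$. In either case the ratio is bounded below, which is a contradiction for small $c_1$. Hence $|m-z|\le\eta$. Finally, if $c_0\omega\ge3\eta$, both intervals lie in the range of (b) for $Y$ itself, and we get the same contradiction.
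\end{proof}

\subsection{A local law by tilting}

For $0\le h<1$ define
\begin{equation}\label{eq:phi}
\phi(h):=\frac n{1-h}+\sum_\alpha\frac{b_\alpha}{1+hb_\alpha}
=\mu+h^2\Big(\frac n{1-h}+\sum_\alpha\frac{b_\alpha^3}{1+hb_\alpha}\Big).
\end{equation}
The second form uses $\sum b_\alpha^2=n$. The function $\phi$ is convex, and its derivative $\dot\phi$ vanishes at $0$. Since $1-(1+x)^{-2}\ge x/2$ on $[0,1]$ and $b_\alpha\le s$,
\begin{equation}\label{eq:phider}
\dot\phi(h)\ge\dot\phi(1/s)\ge\frac{2n}s+\frac1{2s}\sum_\alpha b_\alpha^3\ge\frac{s^2}2\qquad(1/s\le h<1).
\end{equation}
For $0\le t\le s/2$ put $E_t:=\phi(t/s)$. Then $\mu\le E_t\le\mu+2t^2s$.

For $T\subset[p]$, let $K^{(T)}$ be the Gram matrix after the columns in $T$ are deleted, and let $R^{(T)}(E)=(E-K^{(T)})^{-1}$. We omit $T$ when it is empty.

\begin{lemma}\label{lem:real}
Let $1\le\ell\le t/2$, $t\le s/2$ and $|T|\le2$. With probability at least $1-Ce^{-\ell^2/8}$,
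\[
\|K^{(T)}\|<E_t,\qquad\Big|\tr R^{(T)}(E_t)-1+\frac ts\Big|\le\frac{C\ell}s,\qquad\|R^{(T)}(E_t)\|_F\le\frac{C\ell}s.
\]
\end{lemma}

\begin{proof}
Put $E=E_t$, $z=1-t/s$ and $\eta=\ell/s$, so that $0<z-\eta$ and $z+2\eta\le1$.

\emph{Step 1: an explicit average.} Let $\widetilde K$ be the Gram matrix of $n+2$ independent $N(0,\Sigma)$ vectors. Define a random measure on $(0,1]$ by
\[
\nu(J)=\int_{\R^{n+2}}\mathbf 1(|x|^2\in J)\,e^{-x^\top(E-\widetilde K)x/2}\,dx.
\]
Since $\E e^{x^\top\widetilde Kx/2}=\det(I-|x|^2\Sigma)^{-1/2}$, the measure $\E\nu$ has a density
\[
\rho(y)\propto y^{n/2}e^{-Ey/2}\det(I-y\Sigma)^{-1/2},\qquad 2\frac{d}{dy}\log\rho(y)=\phi(1-y)-E.
\]
Thus $\log\rho$ is concave, with its maximum at $z$. By \eqref{eq:phider}, its second derivative is at most $-s^2/4$ on $[z-\eta,z+\eta]$. Hence $\rho(z\pm\eta)\le e^{-\ell^2/8}\rho(z)$. By concavity, moving any point a distance $\eta$ further from $z$ multiplies $\rho$ by at most $e^{-\ell^2/8}$. For $J=\{y\in(0,1]:|y-z|>\eta\}$ we obtain
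\begin{equation}\label{eq:annealed}
\E\nu(J)\le e^{-\ell^2/8}\,\E\nu((0,1]).
\end{equation}

\emph{Step 2: the tilted law.} Let $\P_*$ be the law with density $\nu((0,1])/\E\nu((0,1])$ with respect to $\P$. By \eqref{eq:annealed} and Markov's inequality, the event
\[
\Omega=\{\nu(J)\le c_1\nu((0,1])\}
\]
has $\P_*$-probability at least $1-c_1^{-1}e^{-\ell^2/8}$. It depends only on the spectrum of $\widetilde K$.

For any bounded function $f$ of that spectrum, rotation invariance gives
\[
\E\big[f\,e^{x^\top\widetilde Kx/2}\big]=\E\big[f\,e^{|x|^2\widetilde K_{n+2,n+2}/2}\big].
\]
The weight on the right involves only the last observation. So under $\P_*$ the spectrum is distributed as that of a Gram matrix whose first $n+1$ observations are still independent $N(0,\Sigma)$ vectors. We may therefore realize it as the spectrum of a matrix having $K$ as a principal submatrix.

\emph{Step 3: consequences of $\Omega$.} First, $\|\widetilde K\|<E$ on $\Omega$. Suppose otherwise. In an eigenbasis of $\widetilde K$, fix all coordinates of $x$ except the top one, and let $y_0$ be the sum of their squares. The resulting measure for $y=|x|^2$ has density proportional to
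\[
\mathbf 1(y>y_0)\,(y-y_0)^{-1/2}\,e^{(\|\widetilde K\|-E)y/2}.
\]
The exponential is nondecreasing. Let $I_0,I_1$ be as in Lemma \ref{lem:chi}, and put $a=z+\eta-y_0$. If $a\le0$, then $I_0$ has no mass. If $a>0$, the ratio of the masses of $I_1$ and $I_0$ is at least
\[
\frac{\sqrt{a+\eta}-\sqrt a}{\sqrt a-\sqrt{(a-2\eta)_+}}\ge\frac{\eta/(2\sqrt{a+\eta})}{\min(\sqrt a,\,2\eta/\sqrt a)}\ge\frac15.
\]
Integrating gives $\nu(I_1)\ge\nu(I_0)/5$, which is impossible on $\Omega$ because $c_1<1/10$.

It follows that on $\Omega$ the normalized measure $\nu$ is the law of $Y=\xi^\top(E-\widetilde K)^{-1}\xi$ conditioned on $Y\le1$, where $\xi$ is standard Gaussian. Lemma \ref{lem:chi}(d) gives
\[
|\tr(E-\widetilde K)^{-1}-z|\le\eta,\qquad\|(E-\widetilde K)^{-1}\|_F\le C\eta.
\]
Now pass from $\widetilde K$ to $K$, and from $K$ to $K^{(T)}$. By interlacing, neither step increases the top eigenvalue or the Frobenius norm of the resolvent. Each step changes the trace of the resolvent by at most twice its operator norm, which is at most $C\eta$.
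\end{proof}

We turn such estimates into moment bounds by the following remark. Let $\xi\ge0$, and let $c,C$ be fixed. Then
\begin{equation}\label{eq:moments}
\P(\xi>Ct^C)\le Ce^{-ct^c}\ \text{ for }C\le t\le s/2,\quad\text{and}\quad\xi=O_*(s^C)\qquad\Longrightarrow\qquad\xi=O_*(1).
\end{equation}
This is immediate if $s$ is bounded. Otherwise, integrate the tail up to $t=s/2$ and use Cauchy--Schwarz on the remaining event.

\subsection{Proof of Proposition \ref{prop:edge}}

Lemma \ref{lem:real}, the bound $\lambda\le\|Z\|^2=O_*(s^3)$ and \eqref{eq:moments} give $(\lambda-\mu)_+=O_*(s)$. For the lower tail we use convexity, in the spirit of \cite{PV18}. It suffices to prove
\begin{equation}\label{eq:onepoint}
\P(\lambda>\mu-Cs)\ge c.
\end{equation}
Indeed, $\lambda$ is convex in $Z$, so $F(y)=\P(\lambda\le y)$ is log-concave. Given \eqref{eq:onepoint}, we have $F(\mu-Cs)\le1-c$, while $F(\mu+C_1s)\ge1-c/2$ for a large $C_1$. Extending this chord of $\log F$ to the left gives $F(\mu-Cs-ys)\le e^{-c_2y}$ for all $y\ge0$.

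To prove \eqref{eq:onepoint}, fix $\ell$ so that the failure probability in Lemma \ref{lem:real} is at most $1/6$. Next fix $t\ge2\ell$ so that the error $C\ell/s$ is at most $t/(100s)$, and put $\kappa=1/(3000t)$. If $s\le1/\kappa$, then $\mu\le Cs^3\le C\kappa^{-2}s$ and \eqref{eq:onepoint} is trivial. So assume $s>1/\kappa$.

For a given $T$ with $|T|\le1$, the lemma holds simultaneously at $E_t,E_{2t},E_{3t}$ with probability at least $1/2$. On this event, the numbers $g_k=\tr R^{(T)}(E_{kt})$ satisfy
\begin{equation}\label{eq:gdiff}
g_1-g_2,\ g_2-g_3\in[0.98\,t/s,\ 1.02\,t/s].
\end{equation}

\emph{Case 1: $b_1\le\kappa s$.} Take $T=\emptyset$. By \eqref{eq:phi}, $E_{kt}-\mu$ equals $k^2t^2s$ up to a relative error of $0.002$, for $k=1,2,3$. Together with \eqref{eq:gdiff}, this gives
\[
\frac32\le\frac{(g_1-g_2)/(E_{2t}-E_t)}{(g_2-g_3)/(E_{3t}-E_{2t})}
=\frac{\sum_i(E_t-\lambda_i)^{-1}(E_{2t}-\lambda_i)^{-1}}{\sum_i(E_{3t}-\lambda_i)^{-1}(E_{2t}-\lambda_i)^{-1}}
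\le\frac{E_{3t}-\lambda}{E_t-\lambda}.
\]
Hence $E_t-\lambda\le2(E_{3t}-E_t)\le Cs$, which proves \eqref{eq:onepoint}.

\emph{Case 2: $b_1>\kappa s$.} Take $T=\{1\}$. On the above event, $M=R^{(T)}(E_t)$ is positive definite and satisfies
\[
\tr M\ge1-\frac{2t}s,\qquad\|M\|_F^2\ge\frac{g_1-g_2}{E_{2t}-E_t}\ge\frac c{s^2}.
\]
The first column $\xi$ of $Z$ is independent of $K^{(T)}$. By Lemma \ref{lem:chi}(c), with conditional probability at least $c$,
\[
\xi^\top M\xi\ge1+\frac1{\kappa s}>1+\frac1{b_1}=\frac1{\sigma_1}.
\]
Then $K=K^{(T)}+\sigma_1\xi\xi^\top$ has an eigenvalue above $E_t\ge\mu$. This proves \eqref{eq:onepoint}. \qed

\subsection{Linearization and entrywise estimates}

We use the linearization
\begin{equation}\label{eq:lin}
\begin{pmatrix}\zeta I&-Z\\-Z^\top&\Sigma^{-1}\end{pmatrix}^{-1}
=\begin{pmatrix}R&V\\V^\top&G\end{pmatrix},
\end{equation}
whose blocks are
\[
V=RZ\Sigma,\qquad G=\Sigma+\Sigma Z^\top RZ\Sigma=\zeta\,\Sigma^{1/2}\hR\,\Sigma^{1/2}.
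\]
When $\zeta$ is replaced by a real number $E$, we write $V(E)$ and $G(E)$.

\begin{lemma}\label{lem:local}
Uniformly in $i,\alpha,\beta$,
\begin{gather}
\tr R=1+O_*(1/s),\qquad\|R\|_F=O_*(1/s),\label{eq:L1}\\
|Ve_\alpha|=O_*(b_\alpha/s),\qquad(G-B)_{\alpha\beta}=O_*(b_\alpha b_\beta/s),\label{eq:L2}\\
R_{ii}=\frac1n+O_*\Big(\frac1{ns}\Big),\qquad|Re_i|=O_*\Big(\frac1{s\sqrt n}\Big),\qquad V_{i\alpha}=O_*\Big(\frac{b_\alpha}{s\sqrt n}\Big).\label{eq:L3}
\end{gather}
\end{lemma}

\begin{proof}
Let $C\le t\le s/2$ and $E=E_t$. Apply Lemma \ref{lem:real} with $\ell=\sqrt t$ to each of $T=\emptyset,\{\alpha\},\{\alpha,\beta\}$. Let $Z_T$ consist of the columns in $T$; it is independent of $R^{(T)}(E)$. The Hanson--Wright inequality shows that, with probability at least $1-Ce^{-ct^{1/4}}$,
\[
\big\|Z_T^\top R^{(T)}(E)Z_T-(1-t/s)I\big\|\le Ct^{3/4}/s\le t/s,\qquad\|R^{(T)}(E)Z_T\|_F\le Ct^2/s.
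\]
Schur's complement formula gives
\[
G(E)_{TT}=\big(B_{TT}^{-1}+I-Z_T^\top R^{(T)}(E)Z_T\big)^{-1},\qquad V(E)e_\alpha=G(E)_{\alpha\alpha}R^{(\{\alpha\})}(E)Ze_\alpha.
\]
The matrix added to $B_{TT}^{-1}$ lies between $0$ and $(2t/s)I$. Hence $0\preceq B_{TT}-G(E)_{TT}\preceq(2t/s)B_{TT}^2$, and so
\[
|(G(E)-B)_{\alpha\beta}|\le2t\,b_\alpha b_\beta/s,\qquad|V(E)e_\alpha|\le Ct^2b_\alpha/s.
\]
To move from $E$ to $\zeta$, put $M=I+(E-\zeta)R$. We have $|E-\zeta|\le Ct^2s$ and $\|R\|\le1/s$, so $\|M\|\le Ct^2$. Moreover,
\begin{gather*}
R=MR(E),\qquad V=MV(E),\\
R-R(E)=(E-\zeta)RR(E),\qquad G-G(E)=(E-\zeta)V^\top V(E).
\end{gather*}
Thus the four bounds in \eqref{eq:L1} and \eqref{eq:L2} hold up to a factor $Ct^C$, with probability at least $1-Ce^{-ct^{1/4}}$. The crude bounds needed for \eqref{eq:moments} follow from $n\le s^3$ and
\[
\|R\|\le1/s,\qquad|Ve_\alpha|\le b_\alpha\|Z\|/s,\qquad|(G-B)_{\alpha\beta}|\le b_\alpha b_\beta(1+\|Z\|^2/s).
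\]
This proves \eqref{eq:L1} and \eqref{eq:L2}.

The law of $Z$ is invariant under rotations on the left. So in \eqref{eq:L3} we may replace $e_i$ by an independent uniform unit vector $x$. For fixed matrices $A$, such a vector satisfies $|A^\top x|=O_*(\|A\|_F/\sqrt n)$ and $x^\top Ax=\tr A/n+O_*(\|A\|_F/n)$. This gives \eqref{eq:L3}.
\end{proof}

To treat $u$ and $v$ together, we consider two pairs of matrices:
\begin{equation}\label{eq:pairs}
\text{(I)}\quad(r,y)=(R,V^\top),\qquad\qquad\text{(II)}\quad(r,y)=\mu^{-1/2}(V\Sigma^{-1/2},G\Sigma^{-1/2}).
\end{equation}
Write $r_i$ for the $n$ rows of $r$ and $y_\alpha$ for the $p$ rows of $y$. In both cases, differentiating \eqref{eq:lin} in $Z_{i\alpha}$ gives
\begin{equation}\label{eq:der}
\partial_{i\alpha}r_j=R_{ji}\,y_\alpha+V_{j\alpha}\,r_i,\qquad\partial_{i\alpha}y_\beta=V_{i\beta}\,y_\alpha+G_{\beta\alpha}\,r_i.
\end{equation}
In both cases, Lemma \ref{lem:local} and \eqref{eq:basic1} give
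\begin{equation}\label{eq:sizes}
|r_i|=O_*\Big(\frac1{s\sqrt n}\Big),\qquad|y_\alpha|^2=O_*\Big(\frac{b_\alpha^2}{s^2}+\frac{b_\alpha}n\Big)=O_*\Big(\frac{d_\alpha^2}{s^2}\Big).
\end{equation}

Multiplying the columns of $Z$ by signs $\epsilon_\alpha$ preserves its law. This operation multiplies $V_{i\alpha}$ by $\epsilon_\alpha$ and $(G-B)_{\alpha\beta}$ by $\epsilon_\alpha\epsilon_\beta$. It multiplies $y_\alpha$ by $\epsilon_\alpha$, up to an isometry that is the same for all $\alpha$.

\begin{lemma}\label{lem:signs}
Let $Q$ be a deterministic orthogonal projection, and let $D$ be deterministic and diagonal with $0\le D_\alpha\le d_\alpha$. For both pairs in \eqref{eq:pairs},
\begin{gather}
\sum_{\alpha,\beta}D_\alpha Q_{\alpha\beta}G_{\alpha\beta}=\tr(QDB)+O_*(s^2),\label{eq:S1}\\
\Big|\sum_{\alpha,\beta}D_\alpha Q_{\alpha\beta}V_{i\alpha}\,y_\beta\Big|=O_*\Big(\frac s{\sqrt n}\Big),\label{eq:S2}\\
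\|Qy\|_F^2=O_*\Big(\sum_\alpha Q_{\alpha\alpha}\Big(\frac{b_\alpha^2}{s^2}+\frac{b_\alpha}n\Big)\Big).\label{eq:S3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\xi_{\alpha\beta}$ be either $sD_\alpha(G-B)_{\alpha\beta}$ or $s^2\sqrt nD_\alpha V_{i\alpha}y_\beta$. Then $|\xi_{\alpha\beta}|=O_*(d_\alpha^2d_\beta)$. With independent random signs, $|\sum Q_{\alpha\beta}\xi_{\alpha\beta}|$ has the same law as $|\sum Q_{\alpha\beta}\epsilon_\alpha\epsilon_\beta\xi_{\alpha\beta}|$. Bound the diagonal terms by the triangle inequality. For the others, condition on $Z$ and use the equivalence of moments of a Hilbert-valued Rademacher chaos of degree two. The $L^q$ norm of the sum is at most
\[
C_q\sum_\alpha d_\alpha^3+C_q\Big(\sum_{\alpha,\beta}Q_{\alpha\beta}^2d_\alpha^4d_\beta^2\Big)^{1/2}\le C_qs^3,
\]
by $\sum_\beta Q_{\alpha\beta}^2\le1$ and \eqref{eq:basic2}. This proves \eqref{eq:S1} and \eqref{eq:S2}. For \eqref{eq:S3}, apply Khintchine's inequality in the same way to $Qy=\sum_\alpha Qe_\alpha\otimes y_\alpha$, and use \eqref{eq:sizes}.
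\end{proof}

\section{Proofs for the Sensitivity Regime}\label{app:sens}

Put $Q_i=I-P_i$. This is the cross-covariance of the $i$th rows of $Z$ and $Z'$. Gaussian integration by parts reads
\begin{equation}\label{eq:ibp}
\E[Z_{i\alpha}f(Z,Z')]=\E\Big[\partial_{i\alpha}f+\sum_\beta(Q_i)_{\alpha\beta}\,\partial'_{i\beta}f\Big],
\end{equation}
where $\partial'$ acts on the second argument. For either pair in \eqref{eq:pairs}, define
\[
a_i=\E\ip{r_i}{r_i'},\qquad U_{\alpha\beta}=\E\ip{y_\alpha}{y_\beta'}.
\]
The matrices $Z$ and $Z'$ are conditionally independent and identically distributed given $\cF$. Hence $a_i\ge0$, and $U$ is Hermitian and positive semidefinite.

\subsection{Two equations for the correlations}

\begin{lemma}\label{lem:dyson}
For pair (I) and every $i$,
\begin{equation}\label{eq:row}
n^2a_i=\tr(Q_iU)+O(1).
\end{equation}
For both pairs and every deterministic diagonal $D$ with $0\le D_\alpha\le d_\alpha$,
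\begin{equation}\label{eq:col}
\tr(DB^{-1}U)=\sum_ia_i\tr(Q_iDB)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
For pair (I), \eqref{eq:lin} gives $\zeta r_i-\sum_\alpha Z_{i\alpha}y_\alpha=e_i^\top$. Take the inner product with $r_i'$ and use \eqref{eq:ibp} and \eqref{eq:der}:
\begin{align*}
\E\big[(\zeta-\tr G)\ip{r_i}{r_i'}\big]
={}&\E\Big[\overline{R_{ii}'}\sum_{\alpha,\beta}(Q_i)_{\alpha\beta}\ip{y_\alpha}{y_\beta'}\Big]+\E\overline{R_{ii}'}\\
&+\E\sum_\alpha V_{i\alpha}\ip{y_\alpha}{r_i'}+\E\sum_{\alpha,\beta}(Q_i)_{\alpha\beta}\overline{V_{i\beta}'}\ip{y_\alpha}{r_i'}.
\end{align*}
We have $|V^\top e_i|=O_*(1/s)$ and $\|y\|_F=O_*(\sqrt n/s)$. By Cauchy--Schwarz and \eqref{eq:sizes}, both terms on the second line are $O(s^{-3})$. Also $\E R_{ii}'=O(1/n)$. Replacing $R_{ii}'$ by $1/n$ in the first term on the right costs $O((ns)^{-1}\cdot ns^{-2})=O(s^{-3})$. On the left, \eqref{eq:L2} gives
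\[
\zeta-\tr G=n+\ii s+O_*(n/s)=n+O_*(s^2),
\]
so the left side is $na_i+O(1/n)$. Since $s^{-3}\le1/n$, multiplying by $n$ proves \eqref{eq:row}.

Next, \eqref{eq:lin} gives $\sigma_\alpha^{-1}y_\alpha-\sum_iZ_{i\alpha}r_i=x_\alpha$. Here $x_\alpha=0$ for pair (I), and $x_\alpha=(\mu\sigma_\alpha)^{-1/2}e_\alpha^\top$ for pair (II). Take the inner product with $D_\alpha y_\alpha'$, sum over $\alpha$, and integrate by parts:
\begin{align*}
\E\sum_\alpha D_\alpha(\sigma_\alpha^{-1}-\tr R)\ip{y_\alpha}{y_\alpha'}
={}&\E\sum_i\ip{r_i}{r_i'}\sum_{\alpha,\beta}D_\alpha(Q_i)_{\alpha\beta}\overline{G_{\alpha\beta}'}\\
&+\E\sum_i\Big\langle r_i,\sum_{\alpha,\beta}D_\alpha(Q_i)_{\alpha\beta}V_{i\alpha}'y_\beta'\Big\rangle\\
&+\E\sum_{i,\alpha}D_\alpha V_{i\alpha}\ip{r_i}{y_\alpha'}+\E\sum_\alpha D_\alpha\ip{x_\alpha}{y_\alpha'}.
\end{align*}
On the left, $\sigma_\alpha^{-1}-\tr R=b_\alpha^{-1}+O_*(1/s)$. So the left side is $\tr(DB^{-1}U)$, with an error $O(s^{-3}\sum d_\alpha^3)=O(1)$. We estimate the four terms on the right with \eqref{eq:sizes}.
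\begin{itemize}
\item By \eqref{eq:S1}, the first is $\sum_ia_i\tr(Q_iDB)$, with an error $O(n\cdot(s^2n)^{-1}\cdot s^2)=O(1)$.
\item By \eqref{eq:S2}, the second is $O(n\cdot(s\sqrt n)^{-1}\cdot s/\sqrt n)=O(1)$.
\item By \eqref{eq:L3}, the third is $O(s^{-3}\sum d_\alpha^3)=O(1)$.
\item The fourth vanishes for pair (I). For pair (II) it equals $\sum_\alpha D_\alpha\E\overline{G'_{\alpha\alpha}}/(\mu\sigma_\alpha)$. Since $G_{\alpha\alpha}=O_*(b_\alpha)$ and $b_\alpha/\sigma_\alpha=d_\alpha$, this is $O(\sum d_\alpha^2/\mu)=O(1)$.
\end{itemize}
This proves \eqref{eq:col}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:decor}}

Put $\varepsilon=\tau s^2/n=n^{-2}\sum_i\tr(P_iB^2)$, so that $0<\varepsilon\le1$. Consider pair (I). Since $U\succeq0$, equation \eqref{eq:row} gives
\begin{equation}\label{eq:aibound}
a_i\le(\tr U+C)/n^2\qquad\text{for every }i.
\end{equation}
Insert this in \eqref{eq:col} with $D=B$. Since $\sum_i\tr(Q_iB^2)=n^2(1-\varepsilon)$, we obtain
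\[
\tr U\le(1-\varepsilon)\tr U+C.
\]
Therefore $\tr U\le C/\varepsilon$, and \eqref{eq:aibound} yields
\[
\E\ip{R}{R'}=\sum_ia_i\le\frac C{n\varepsilon}=\frac C{\tau s^2}.
\]

Now take $D=I+B$, so that $DB^{-1}=\Sigma^{-1}$ and $\tr(Q_iDB)\le\mu$. Apply \eqref{eq:col} first to pair (I) and then to pair (II), and divide by $\mu$. Since $a_i\ge0$, this gives
\begin{align*}
\mu^{-1}\E\ip{V\Sigma^{-1/2}}{V'\Sigma^{-1/2}}&\le\E\ip{R}{R'}+C/\mu,\\
|\zeta|^2\mu^{-2}\,\E\ip{\hR}{\hR'}&\le\mu^{-1}\E\ip{V\Sigma^{-1/2}}{V'\Sigma^{-1/2}}+C/\mu.
\end{align*}
As $|\zeta|\ge\mu\ge n\ge\tau s^2$, the bound for $\hR$ follows. \qed

\section{Proofs for the Stability Regime}\label{app:stab}

\subsection{Proof of Proposition \ref{prop:stab}}

Let $f=R$ with pair (I), or $f=\hR$ with pair (II). By \eqref{eq:der}, $\partial_{i\alpha}f$ equals $r_i^\top y_\alpha+y_\alpha^\top r_i$ in the first case, and $\mu/\zeta$ times this expression in the second. Apply the Gaussian Poincar\'e inequality conditionally on $\cF$, and then \eqref{eq:sizes} and \eqref{eq:S3}:
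\[
s^2\,\E\|f-f'\|_F^2\le8s^2\sum_i\E\big[|r_i|^2\|P_iy\|_F^2\big]\le C\sum_\alpha q_\alpha\Big(\frac{b_\alpha^2}{s^2}+\frac{b_\alpha}n\Big),
\]
where $q_\alpha=n^{-1}\sum_i(P_i)_{\alpha\alpha}\in[0,1]$. We have $\sum q_\alpha b_\alpha^2=\tau s^2$. By Cauchy--Schwarz, $\sum q_\alpha b_\alpha\le s\sqrt{p\tau}\le Cn\sqrt\tau$. The right side is therefore at most $C(\tau+\sqrt\tau)$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

Let $(u_k)$ be an eigenbasis of $K$, and put $w_k=\Sigma Z^\top u_k$. The function $Z\mapsto\lambda$ is convex and satisfies $\|\nabla\lambda\|_F\le2\|Z\|$. It is smooth where $\lambda_1>\lambda_2$, which is an open set of full measure. There, second-order perturbation theory gives
\begin{equation}\label{eq:hess}
\nabla^2\lambda[H,H]=2|\Sigma^{1/2}H^\top u_1|^2+2\sum_{k\ge2}\frac{\ip{H}{T_k}^2}{\lambda_1-\lambda_k},\qquad T_k=u_1w_k^\top+u_kw_1^\top.
\end{equation}

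Let $\Phi=-s\im R$. Its eigenvalues are $\psi_k=s^2/|\zeta-\lambda_k|^2$. Put $\Psi=Z^\top\Phi Z$, and let $\mathsf A$ be the positive semidefinite operator $H\mapsto\Phi H\Psi$ on $\R^{n\times p}$. Since $Zw_1=\lambda u_1$,
\[
\ip{T_2}{\mathsf AT_2}=\psi_1w_2^\top\Psi w_2+\psi_2w_1^\top\Psi w_1\ge\psi_1\psi_2\lambda^2.
\]
All terms in \eqref{eq:hess} are nonnegative, so
\begin{equation}\label{eq:hesslower}
\tr(\mathsf A\nabla^2\lambda)\ge\frac{2\psi_1\psi_2\lambda^2}{\lambda_1-\lambda_2}.
\end{equation}

We next bound the expectation of the left side. By Lemma \ref{lem:local} and \eqref{eq:der},
\begin{align*}
\|\Phi\|_F&=O_*(1),&\|\nabla\Phi\|_F&\le2s\|R\|_F\|V\|_F=O_*(\sqrt n/s),\\
\|\Psi\|_F&=O_*(n),&\|\nabla\Psi\|_F&\le\|Z\|^2\|\nabla\Phi\|_F+2\sqrt p\,\|Z\|\|\Phi\|_F=O_*(n^{3/2}/s).
\end{align*}
Here we used $s^2\le2n$. Hence both $\|\mathsf A\|_F$ and $\|\nabla\mathsf A\|_F$ are $O_*(n^{3/2}/s)$. Let $a,b$ run over the entries of $Z$, and put $\chi_b=\sum_a(Z_a\mathsf A_{ab}-\partial_a\mathsf A_{ab})$. Two integrations by parts give
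\[
\E|\chi|^2=\E\|\mathsf A\|_F^2+\E\sum_{a,\tilde a,b}\partial_a\mathsf A_{\tilde ab}\,\partial_{\tilde a}\mathsf A_{ab}\le\E\|\mathsf A\|_F^2+\E\|\nabla\mathsf A\|_F^2\le Cn^3/s^2.
\]
Let $f$ be the convolution of $\lambda$ with a smooth probability density supported in the unit ball. Then $f$ is convex, and
\[
\E\tr(\mathsf A\nabla^2f)=\E\ip{\chi}{\nabla f}\le Cn^2/s.
\]
The integrand on the left is nonnegative. Shrink the support of the density and apply Fatou's lemma and \eqref{eq:hesslower}. We obtain
\begin{equation}\label{eq:gapmoment}
\E\frac{\psi_1\psi_2\lambda^2}{\lambda_1-\lambda_2}\le\frac{Cn^2}s.
\end{equation}

Put $x=\delta^{1/4}$. By Proposition \ref{prop:edge}, $\P(|\zeta-\lambda|>sx^{-1/4})\le Cx$. Since $\lambda\ge\sigma_1|Ze_1|^2$, $\sigma_1\ge c$ and $n\ge2$, the chi-square small ball bound gives $\P(\lambda<xn)\le Cx$. Outside these two events, $\lambda_1-\lambda_2\le\delta s$ implies $\psi_1\psi_2\ge x/4$. The variable in \eqref{eq:gapmoment} is then at least $x^3n^2/(4\delta s)$. By Markov's inequality, this has probability at most $C\delta/x^3=Cx$. \qed

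\section{Proofs for Non-Gaussian Data and Wigner Matrices}\label{app:univ}

In this appendix, constants may also depend on $\theta$ and on the diagonal variance of $W$.

\subsection{The Gaussian orthogonal ensemble}

\begin{lemma}\label{lem:goe}
Let $H$ be a GOE matrix with off-diagonal variance $1/n$, and let $R=(\zeta_0-H)^{-1}$ with $\zeta_0=2+\ii n^{-2/3}$. For every nonempty deterministic set $S$ of entries on or above the diagonal,
\[
n^{-4/3}\E\ip{R}{R'}\le\frac{Cn^{5/3}}{|S|},\qquad n^{-4/3}\E\|R-R'\|_F^2\le\frac{C|S|}{n^{5/3}}.
\]
\end{lemma}

\begin{proof}
By the optimal local law \cite[Theorem 1.1]{BMP22}, the empirical and semicircular Stieltjes transforms at $\zeta_0$ differ by $O_*(1/(n\im\zeta_0))$. Thus $n^{-1}\tr R=1+O_*(n^{-1/3})$. Taking imaginary parts gives $\|R\|_F^2=O_*(n^{4/3})$. By rotation invariance, the entries and rows of $R$ satisfy
\[
R_{ij}=\delta_{ij}+O_*(n^{-1/3}),\qquad|r_i|^2=O_*(n^{1/3}).
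\]
Put $q_{ij}=0$ if the entry $\{i,j\}$ is resampled and $q_{ij}=1$ otherwise, and let $a_i=\E\ip{r_i}{r_i'}\ge0$. Pair the identity $\zeta_0r_i-\sum_jH_{ij}r_j=e_i^\top$ with $r_i'$ and integrate by parts:
\[
\zeta_0a_i=\E\overline{R_{ii}'}+\frac1n\sum_j\E\ip{R_{jj}r_i+R_{ji}r_j}{r_i'}+\frac1n\sum_jq_{ij}\E\ip{r_j}{R_{ii}'r_j'+R_{ij}'r_i'}.
\]
The preceding bounds reduce this to $a_i=n^{-1}\sum_jq_{ij}a_j+O(1)$. Let $A=\sum_ia_i$. Then $a_j\le A/n+C$ for every $j$. Substituting this back and summing over $i$ gives
\[
A\le(1-|S|/n^2)A+Cn.
\]
So $A\le Cn^3/|S|$, which is the first claim. For the second, the conditional Poincar\'e inequality gives
\[
\E\|R-R'\|_F^2\le\frac Cn\sum_{\{i,j\}\in S}\E|r_i|^2|r_j|^2\le C|S|n^{-1/3}.\qedhere
\]
\end{proof}

\subsection{Tools from random matrix theory}

We treat the two models together by writing $\cR=(\mathcal A-H)^{-1}$. For Wigner matrices, $\mathcal A=\zeta_0I$ and $H=W/\sqrt n$. For Theorem \ref{thm:univ} we keep the original basis, in which $\Sigma$ need not be diagonal, and take
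\[
\mathcal A=\begin{pmatrix}(\zeta/n)I&0\\0&\Sigma^{-1}\end{pmatrix},\qquad H=\frac1{\sqrt n}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad\cR=\begin{pmatrix}nR&\sqrt nV\\\sqrt nV^\top&G\end{pmatrix}.
\]
The hypotheses of that theorem and \eqref{eq:basic1} give
\begin{equation}\label{eq:regular}
p\asymp n,\qquad b_\alpha\asymp\sigma_\alpha\asymp1,\qquad s\asymp n^{1/3},\qquad\tau\asymp|S|/n^{5/3}.
\end{equation}
The number $\mu/n$ is the upper edge of the deformed Marchenko--Pastur law, and this edge is regular in the sense of \cite{KY17}. Indeed, $\phi/n$ is analytic and bounded in a fixed disc around $0$, with second derivative at least $2$ at its critical point $0$. This also separates the edge from all other edges.

Call a pair $\{a,b\}$ \emph{active} if $H_{ab}$ is not identically zero. Write $\xi\prec x$ if, for all $\epsilon,A>0$, we have $\P(|\xi|>n^\epsilon x)\le n^{-A}$ for large $n$. We use the standard bound $\|H\|\prec1$ and two known results.

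\begin{enumerate}
\item[(T1)] \emph{Isotropic local law.} There is a deterministic matrix $\Pi$ such that $x^\top(\cR-\Pi)y\prec n^{-1/3}$ for deterministic real unit vectors $x,y$. It satisfies $\|\Pi\|\le C$, $\|\im\Pi\|\le Cn^{-1/3}$, and $\Pi_{ab}=0$ for active pairs with $a\ne b$. The estimate is uniform in the vectors and in the entry laws. See \cite[Section 3]{KY17} for covariance matrices and \cite{BEKYY14} for Wigner matrices.
\item[(T2)] \emph{Edge universality.} The two largest eigenvalues of $K/n$, or of $W/\sqrt n$, centered at the edge and multiplied by $n^{2/3}$, have asymptotically the same joint law as for Gaussian $Z$, or for the GOE. See \cite[Section 3]{KY17} and \cite{BEY14}.
\end{enumerate}
For Wigner matrices, the cited results apply after a harmless rescaling by $1+O(1/n)$, which makes the variances in each row sum to one.

From (T1) we obtain, for deterministic real unit vectors $x$ and active pairs with $a\neq b$,
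\begin{equation}\label{eq:apriori}
\cR_{aa}-\Pi_{aa}\prec n^{-1/3},\qquad\cR_{ab}\prec n^{-1/3},\qquad|\cR x|^2\prec n^{1/3},\qquad\|\cR\|\prec n^{2/3}.
\end{equation}
For the last two bounds, use the Ward identity $-\im\cR=\overline\cR(\im\mathcal A)\cR$. In the covariance case it controls the first $n$ coordinates of $\cR x$. The others are controlled by the second block row of $(\mathcal A-H)\cR x=x$.

\subsection{Comparison}

\begin{lemma}\label{lem:compare}
Let $J$ be a deterministic real symmetric matrix with $\|J\|\le C$, and put
\[
F=n^{-4/3}\tr\big(J\cR J\overline{\cR'}\big).
\]
For every $\epsilon>0$, uniformly in $S$, the expectation $\E F$ differs by $O(n^{-1/6+\epsilon})$ from its value for Gaussian $Z$, or for the GOE.
\end{lemma}

\begin{proof}
We use the interpolation of \cite{KY17}. The vectors $(H_{ab},H_{ab}')$ are independent over active pairs. Independently for each pair, draw this vector from the given law with probability $t$, and from its Gaussian counterpart with probability $1-t$. Both matrices then satisfy \eqref{eq:apriori}, uniformly in $t\in[0,1]$. The derivative of $\E F$ in $t$ is a sum over active pairs. Each summand is the change in $\E F$ when the law at that pair is switched from the Gaussian one to the given one.

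Fix an active pair $\{a,b\}$ and expand $F$ in $(H_{ab},H_{ab}')$ around $(0,0)$. By the resolvent expansion, \eqref{eq:apriori} persists when these two entries take any values of size at most $n^{-2/5}$. Exceptional events are negligible in all expectations, because $\|\cR\|\le n^C(1+\|H\|)^2$ always holds.

Put $M=n^{-4/3}\cR J\overline{\cR'}J\cR$. By \eqref{eq:apriori},
\begin{equation}\label{eq:M}
x^\top My\prec n^{-4/3}\,n^{1/3}\,n^{2/3}\,|x||y|=n^{-1/3}|x||y|
\end{equation}
for deterministic vectors $x,y$. A derivative of $F$ of order between one and four is a bounded sum of terms of the following two types. All indices lie in $\{a,b\}$.
\begin{itemize}
\item If only $\cR$ is differentiated, the term is an entry of $M$ times entries of $\cR$, and it is $\prec n^{-1/3}$. The case where only $\cR'$ is differentiated is symmetric.
\item If both are differentiated, the term is $n^{-4/3}$ times two entries of $\cR J\overline{\cR'}$ times resolvent entries. It is $\prec n^{-2/3}$.
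\end{itemize}

Diagonal pairs occur only for Wigner matrices. Their first moments match, so they contribute $O(n\cdot n^{-1}\cdot n^{-1/3+\epsilon})$ in total. For $a\ne b$, the joint moments of order at most two match, whether or not the pair is resampled. The fourth-order remainders contribute $O(n^2\cdot n^{-2}\cdot n^{-1/3+\epsilon})$. At the same cost, we may evaluate every third derivative at the interpolating matrices themselves, instead of at the matrices with one entry set to zero.

There are $O(n^2)$ third-order terms, each with a deterministic coefficient of size $O(n^{-3/2})$. Those that are $\prec n^{-2/3}$ contribute $O(n^{-1/6+\epsilon})$. This includes all terms of the second type, and all terms of the first type with a factor $\cR_{ab}$. The only others are $M_{ab}\cR_{aa}\cR_{bb}$ and its symmetric counterpart. Replacing $\cR_{aa}\cR_{bb}$ by $\Pi_{aa}\Pi_{bb}$ again costs $O(n^{-1/6+\epsilon})$. What remains has the form
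\[
n^{-3/2}\,\E\sum_{a,b}c_{ab}M_{ab}=n^{-3/2}\sum_a\E\,e_a^\top Mc_a,
\]
where the $c_{ab}$ are bounded and deterministic, and $c_a=(c_{ab})_b$. Since $|c_a|\le C\sqrt n$, this is $O(n^{-1/3+\epsilon})$ by \eqref{eq:M}. Integrating over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{thm:univ} and \ref{thm:wigner}}

Consider Theorem \ref{thm:univ}. The quantities $s^2\ip{R}{R'}$ and $s^2\ip{\hR}{\hR'}$ are bounded deterministic multiples of $F$, with $J=\diag(I,0)$ and $J=\diag(0,\Sigma^{-1})$ respectively. Also,
\[
\E\|R-R'\|_F^2=2\E\ip{R}{R}-2\E\ip{R}{R'},
\]
and the first term on the right is the case $S=\emptyset$. Lemma \ref{lem:compare}, Propositions \ref{prop:decor} and \ref{prop:stab}, and \eqref{eq:regular} therefore give
\[
s^2\E\ip{R}{R'}\to0\quad\text{if }|S|/n^{5/3}\to\infty,\qquad s^2\E\|R-R'\|_F^2\to0\quad\text{if }|S|/n^{5/3}\to0.
\]
The same holds for $\hR$.

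Apply Lemma \ref{lem:transfer}, with $\cF$ generated by the entries outside $S$. By (T2) and Propositions \ref{prop:edge} and \ref{prop:gap}, the variables $\Theta$ and $1/\gamma$ are bounded in probability. In the first regime, \eqref{eq:transfer1} shows that the overlaps tend to $0$ in probability. In the second, \eqref{eq:transfer2} shows that their absolute values tend to $1$ in probability. They are bounded, so their expectations converge as well.

For Theorem \ref{thm:wigner}, use $J=I$, the spectral parameter $\zeta_0$, and Lemma \ref{lem:goe} in place of Propositions \ref{prop:decor} and \ref{prop:stab}. The two largest rescaled GOE eigenvalues converge in law to two almost surely distinct points \cite{RRV11}. So (T2) again shows that $\Theta$ and $1/\gamma$ are bounded in probability, and Lemma \ref{lem:transfer} gives \eqref{eq:transition}. \qed

\begin{thebibliography}{BCEHK25}

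\bibitem[BBP05]{BBP05} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem[BCEHK25]{BCEHK25} Z. Bao, G. Cipolloni, L. Erd\H{o}s, J. Henheik and O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549, 2025.

\bibitem[BEKYY14]{BEKYY14} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, 2014.

\bibitem[BEY14]{BEY14} P. Bourgade, L. Erd\H{o}s and H.-T. Yau. Edge universality of beta ensembles. \emph{Comm. Math. Phys.} 332, 2014.

\bibitem[BL22]{BL22} C. Bordenave and J. Lee. Noise sensitivity for the top eigenvector of a sparse random matrix. \emph{Electron. J. Probab.} 27, 2022.

\bibitem[BLZ20]{BLZ20} C. Bordenave, G. Lugosi and N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. \emph{Probab. Theory Related Fields} 177, 2020.

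\bibitem[BMP22]{BMP22} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390, 2022.

\bibitem[CEHK24]{CEHK24} G. Cipolloni, L. Erd\H{o}s, J. Henheik and O. Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718, 2024.

\bibitem[Cha14]{Cha14} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.

\bibitem[EJS20]{EJS20} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285, 2020.

\bibitem[ElK07]{ElK07} N. El Karoui. Tracy--Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. \emph{Ann. Probab.} 35, 2007.

\bibitem[GH20]{GH20} A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48, 2020.

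\bibitem[KKP96]{KKP96} A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.

\bibitem[KY17]{KY17} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.

\bibitem[LS16]{LS16} J. O. Lee and K. Schnelli. Tracy--Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. \emph{Ann. Appl. Probab.} 26, 2016.

\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem[PV18]{PV18} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 2018.

\bibitem[Rai00]{Rai00} E. M. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082, 2000.

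\bibitem[RRV11]{RRV11} J. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 2011.

\bibitem[Wan22]{Wan22} H. Wang. Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531, 2022.

\bibitem[ZK26]{ZK26} X. Zhu and D. Kunisky. Generalized noise sensitivity of eigenvectors: All eigenvectors, inhomogeneous variance profiles, and dependent resampling. arXiv:2602.15994, 2026.

\end{thebibliography}

\end{document}
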